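# Sharp Limits of the Output-Scale Criterion for Lazy Training in Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Luo and Zhou (arXiv:2404.04859) give a criterion for lazy training of a fully connected network of width $m$: it suffices that the initial output scale $\kappa=m^\gamma$ has $\gamma>0$, however this scale is divided among the layers. They leave open what happens with skip connections. We determine how far the criterion extends to residual networks with $k$ weight matrices per branch. It holds up to the threshold $\gamma_k^*=1,\ \tfrac12,\ 0$ for $k=1,\ k=2,\ k\ge3$, apart from an explicit codimension-two family when $k=2$. At every larger output scale it fails on an open set of initialization schemes. For $k=2$ we find the complete phase diagram in the range $0<\gamma<1$, where *increasing* the initialization scale can destroy lazy training. We also solve the dynamics in the new phase for all time. The loss stays on a plateau and then falls to zero before the linearized model has made any progress, the tangent kernel grows by a power of $m$, and the branch updates condense to rank one.

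## 1 Introduction

The size of the initial weights selects the way a wide neural network learns. Large weights are associated with lazy training, in which the network follows its linearization and its Neural Tangent Kernel (NTK) stays fixed [7, 10]. Smaller weights lead to mean-field dynamics [15], and still smaller ones to condensation of the weights on a few directions [5, 14].

Li, Luo and Zhou [13] summarize the lazy side of this picture by one number, the product $\kappa=m^\gamma$ of the norms of the initial layers. The mean-field scale is $\gamma=0$ and the NTK scale is $\gamma=\frac12$. Their theorem states that every scheme with $\gamma>0$ trains a fully connected network lazily. They expect their approach to carry over to other architectures, but caution that for residual networks (ResNets) the outcome may depend on the scheme.

This paper settles that question in terms of the depth $k$ of a residual branch.

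| Residual block | Range in which $\kappa$ alone guarantees lazy training |
|---|---|
| $h+\sigma(Wh)$ | $0<\gamma<1$ |
| $h+V\sigma(Uh)$ | $0<\gamma\le\frac12$, outside a codimension-two family |
| three or more matrices per branch | none |

For the standard two-layer block, the NTK scale is therefore the *upper* end of the range. As an example, give the branch entries standard deviation $1/m$. If the input and output weights have standard deviation $m^{-3/8}$, training is lazy. If this is raised to $m^{-1/8}$ and nothing else is changed, the kernel grows by a factor of order $m^{1/4}$ and the branch updates condense.

The mechanism is simple. A branch with two small matrices contributes almost nothing to $\kappa$ or to the initial gradient, yet the mixed second derivative in those two matrices stays large. The branch sits near a saddle point, and the training residual pushes it away exponentially fast. For $k=2$, the branch escapes in time only if the random initial output, of size $\kappa/\sqrt m$, is much larger than the labels. For $k\ge3$, another matrix in the branch can speed up the escape at no cost in $\kappa$. For $k=1$ there is no such saddle, and laziness ends when the pre-activations leave the linear range of $\sigma$.

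Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 develops the estimates and ends with the three theorems. Section 5 concludes, and the appendices contain the remaining proofs.

## 2 Related Works

Chizat, Oyallon and Bach [7] showed that rescaling a model with small initial output makes it lazy. Their comparison of residual, gradient and Hessian is the heuristic behind our thresholds. Phase diagrams for two-layer networks appear in [5, 14], the effect of unequal layer scales is studied in [11], and [13] treats deep fully connected networks. Convergence and kernel stability for ResNets at the NTK scale are proved in [9, 12]. Our stopping-time argument follows [9, 13], and our treatment of the backward pass uses Gaussian conditioning as in [1].

Small initial branches are common in practice [20]. Existing classifications of scalings, for plain networks [18] and for ResNets [3, 4, 6, 19], concern parametrizations with stable limits. They study initialization, or a bounded training horizon with suitably scaled learning rates. Here the depth is fixed, all layers share one learning rate, the initial output may diverge, and the whole trajectory is considered.

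In the condensed phase, our network reduces to a two-layer linear network with small initialization. The plateau of that model goes back to Saxe et al. [16], its conservation law is in [8], and Atanasov, Bordelon and Pehlevan [2] derived the form of its final kernel. Our contribution there is to prove that this dynamics governs a nonlinear ResNet for all time, at output scales where the criterion of [13] predicts laziness.

## 3 Preliminaries

### 3.1 Notations

The sample, the activation and the integers $n,d,L,k\ge1$ are fixed as $m\to\infty$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the entrywise product, and $\Delta X=X(t)-X(0)$.

Constants $c,C>0$ may change between lines. We write $X\lesssim Y$ for $X\le CY$, $X\asymp Y$ for two-sided bounds, and
$$X\ll Y\quad\text{for}\quad X\le m^{-c}Y .$$
The symbol $\widetilde O$ hides powers of $\log m$. A symmetric matrix *has order* $Y$ if all its eigenvalues are $\asymp Y$. Bounds on random quantities hold with probability tending to one, and $o(\cdot)$ is meant in probability. Both are uniform over the time interval under discussion.

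### 3.2 Problem Setup

The network is
$$x^{[0]}=\sigma(W^{\rm in}x),\qquad x^{[l]}=x^{[l-1]}+\mathcal B_l(x^{[l-1]})\quad(1\le l\le L),\qquad f_\theta(x)=a^\top x^{[L]},$$
with branches
$$\mathcal B_l(h)=\begin{cases}\sigma(W^{l,1}h),&k=1,\\ W^{l,k}\sigma\big(W^{l,k-1}\cdots\sigma(W^{l,1}h)\big),&k\ge2.\end{cases}$$
Here $W^{\rm in}\in\mathbb R^{m\times d}$, $W^{l,j}\in\mathbb R^{m\times m}$ and $W^{\rm out}=a^\top\in\mathbb R^{1\times m}$. Up to scaling, $k=1$ is the ResNet of [9, 12].

A *scheme* assigns a real exponent $w_\nu$ to each layer $\nu$. All weights start independently, those of layer $\nu$ with law $\mathcal N(0,\alpha_\nu^2/m)$, where $\alpha_\nu=m^{w_\nu}$. Put
$$\pi_l=\prod_{j=1}^k\alpha_{l,j},\qquad A_l=\alpha_{\rm in}\prod_{l'\le l}\max(1,\pi_{l'}),\qquad \kappa=\alpha_{\rm out}A_L=m^\gamma .$$
As in [13], $\kappa$ is the initial order of $\|a\|\|x^{[L]}\|$. We always assume $\gamma>0$.

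Let $e_i=f_\theta(x_i)-y_i$ and $R=\|e\|^2/(2n)$. Let $J$ be the matrix with rows $\nabla_\theta f_\theta(x_i)$, and let $G=JJ^\top$. Gradient flow is
$$\frac{d\theta}{dt}=-\frac1nJ^\top e,\qquad \frac{de}{dt}=-\frac1nGe .$$
It exists for all time, since $\|\Delta\theta\|^2\le tR(0)$.

**Definition 1.** A scheme is *lazy* if $\sup_{t\ge0}\|\Delta J\|_F/\|J(0)\|_F\to0$ in probability. We say that *the kernel moves* if $\sup_{t\ge0}\|\Delta G\|/\|G(0)\|$ does not tend to zero in probability. In that case the scheme is not lazy.

We do not define laziness through the relative displacement of every layer. A branch matrix can start arbitrarily close to zero, so its relative displacement may be large while the linearization remains accurate.

### 3.3 Activation Functions and Input Samples

The following assumptions are in force throughout.

**Assumption 1.** The function $\sigma$ is analytic, $\sigma(0)=0$, $\sigma'(0)=1$, and $\sigma',\sigma''$ are bounded. The limits $\sigma_\pm=\lim_{z\to\pm\infty}\sigma'(z)$ exist and differ.

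This is the class used in [13]. It contains the normalized SiLU and softplus functions. We write $\sigma_\varepsilon(z)=\sigma(\varepsilon z)/\varepsilon$, with limits $\sigma_0(z)=z$ and $\sigma_\infty(z)=\frac{\sigma_++\sigma_-}2z+\frac{\sigma_+-\sigma_-}2|z|$.

**Assumption 2.** The inputs $x_1,\dots,x_n$ are linearly independent, and $y\ne0$.

**Remark 1.** Some schemes make every pre-activation small, so that the network is almost linear. Linear independence keeps $G(0)$ well conditioned for those schemes. The paper [13] assumes only non-parallel inputs, but the proof of its Lemma 1 uses positive definiteness of $(\langle x_i,x_j\rangle)$, which is linear independence. None of our proofs relies on [13].

## 4 Technique Overview and Main Results

### 4.1 Scales and Gram Matrices at Initialization

For the input $x_i$, let $u_i^\nu$ be the vector that $W^\nu$ multiplies. Set
$$z_i^\nu=W^\nu u_i^\nu,\qquad \delta_i^\nu=\frac{\partial f(x_i)}{\partial z_i^\nu},\qquad b_i^{[l]}=\frac{\partial f(x_i)}{\partial x_i^{[l]}} .$$
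Then $\nabla_{W^\nu}f(x_i)=\delta_i^\nu (u_i^\nu)^\top$. If layer $\nu$ is followed by $\sigma$, then $\delta_i^\nu=\sigma'(z_i^\nu)\odot\omega_i^\nu$, where $\omega_i^\nu=\partial f(x_i)/\partial\sigma(z_i^\nu)$.

Define the sensitivities
$$s_{\rm in}=\frac1{\alpha_{\rm in}},\qquad s_{\rm out}=\frac1{\alpha_{\rm out}},\qquad s_{l,j}=\frac{\min(1,\pi_l)}{\alpha_{l,j}},\qquad s=\max_\nu s_\nu .$$
The forward scales are $I_{\rm in}=1$, $I_{l,j}=A_{l-1}\alpha_{l,1}\cdots\alpha_{l,j-1}$ and $I_{\rm out}=A_L$. The backward scales are $B_\nu=\kappa s_\nu/I_\nu$. Finally, put
$$\rho=\max(1,\kappa/\sqrt m),\qquad \eta=\rho/\kappa=\max(\kappa^{-1},m^{-1/2}),\qquad \hat e=e/\rho,\qquad \hat e_0=\hat e(0).$$

**Proposition 1.** *For every scheme, the following hold at $t=0$.*

1. *$\|W^\nu\|\lesssim\alpha_\nu$, and hence $\|b_i^{[l]}\|\lesssim\kappa/A_l$.*
2. *The matrix $(\langle u_i^\nu,u_j^\nu\rangle)_{ij}$ has order $I_\nu^2$.*
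3. *$\|\delta_i^\nu\|\asymp B_\nu$, and $G(0)$ has order $\kappa^2s^2$.*
4. *Given the hidden layers, $\hat e_0$ is Gaussian with mean $-y/\rho$ and covariance of order $\kappa^2/(m\rho^2)$. In particular, $\|\hat e_0\|$ and $1/\|\hat e_0\|$ are bounded in probability.*

**Lemma 1.** *Fix $c>0$ and a layer $\nu$ followed by $\sigma$. Uniformly over all $z$ with $\|z-z_i^\nu(0)\|\le m^{-c}\max(\sqrt m,\alpha_\nu I_\nu)$,*
$$\big\|\big(\sigma'(z)-\sigma'(z_i^\nu(0))\big)\odot\omega_i^\nu(0)\big\|=o(B_\nu).$$

Both are proved in Appendix A. By Proposition 1(3) and Duhamel's formula, a lazy scheme satisfies
$$R(t)\le \exp(-c\kappa^2s^2t)R(0),\qquad \sup_{t\ge0}\big\|e(t)-\exp(-tG(0)/n)e(0)\big\|=o(\|e(0)\|).$$
The rate $\kappa^2s^2$ is the counterpart of $\sum_l\kappa^2/\alpha_l^2$ in [13].

### 4.2 Lazy Regime

Call block $l$ *weak* if $\pi_l\le\eta$. Call a layer *stiff* if it does not belong to a weak block.

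**Proposition 2.** *A scheme is lazy in each of the following cases.*

1. *No block is weak.*
2. *$k=1$ and $\gamma<1$.*
3. *$k=2$, $\gamma<1$ and $s^2\gg\eta$.*
4. *$k=2$, $\gamma<1$, $s^2=\eta$, and $\alpha_{l,1},\alpha_{l,2}\ll s$ in every weak block.*

*In these cases every stiff layer also satisfies $\sup_t\|\Delta W^\nu\|_F\ll\|W^\nu(0)\|_F$.*

*Proof.* Put $M=\sqrt{\log m}$, so that $\|e(0)\|\le M\rho$. Let $t^*$ be the first time at which $\|\Delta J\|_F=\frac12\lambda_{\min}(G(0))^{1/2}$. Up to that time $G$ has order $\kappa^2s^2$, and therefore
$$\int_0^{t^*}\|e\|\,dt\lesssim\frac{M\eta}{\kappa s^2},\qquad \|\Delta\theta\|\lesssim D:=\frac{M\eta}{s}.\tag{4.1}$$
It suffices to prove $\|\Delta J\|_F=o(\kappa s)$ up to $t^*$, because this forces $t^*=\infty$.

*Weights.* A stiff layer has $s_\nu\alpha_\nu\gg\eta$, so $D\ll\alpha_\nu\lesssim\|W^\nu(0)\|_F$. For a weak block with $k=1$, we have $s\ge1$ and $\|W^{l,1}(t)\|\lesssim M\eta$. For a weak block with $k=2$, we have $s\ge\max(\alpha_{l,1},\alpha_{l,2})$ and $s^2\ge\eta$, so
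$$\|W^{l,1}(t)\|\|W^{l,2}(t)\|\lesssim\pi_l+sD+D^2\lesssim M^2\eta .$$
Thus every weak branch keeps a Lipschitz constant $\ll1$.

*Gradients of stiff layers.* Induction from the input gives $\|\Delta x_i^{[l]}\|\ll A_l$. For stiff layers it also gives $\|\Delta u_i^\nu\|\ll I_\nu$ and $\|\Delta z_i^\nu\|\ll\alpha_\nu I_\nu$.

Now run the induction from the output. A weak block multiplies $b_i^{[l]}$ by a matrix within $m^{-c}$ of the identity. A stiff matrix changes by $\ll\alpha_\nu$. At an activation that follows a stiff layer, we apply Lemma 1 to the last term of
$$\Delta\delta=\sigma'(z(t))\odot\Delta\omega+\Delta\sigma'(z)\odot\omega(0).\tag{4.2}$$
We obtain $\|\Delta b_i^{[l]}\|=o(\kappa/A_l)$, and $\|\Delta\delta_i^\nu\|=o(B_\nu)$ for stiff layers. The gradients of these layers therefore change by $o(\kappa s)$.

*Gradients of weak blocks.* Write $A=A_{l-1}=A_l$ and $z=z_i^{l,1}$. Since $1/s\le\alpha_{\rm out}$ and $\gamma<1$, we have $DA\le M\rho\ll\sqrt m$. Hence
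$$\|\Delta z\|\lesssim DA+\alpha_{l,1}\|\Delta x_i^{[l-1]}\|\ll\max(\sqrt m,\alpha_{l,1}A),\tag{4.3}$$
and Lemma 1 applies to $z$. For $k=1$ the gradient is $(\sigma'(z)\odot b_i^{[l]})(x_i^{[l-1]})^\top$. By (4.2) it changes by $o(\kappa)$, which is $o(\kappa s)$.

For $k=2$, write $U=W^{l,1}$ and $V=W^{l,2}$. The two gradients are
$$\big(\sigma'(z)\odot V^\top b_i^{[l]}\big)(x_i^{[l-1]})^\top\qquad\text{and}\qquad b_i^{[l]}\sigma(z)^\top .$$
In case 3 we have $D\ll s$. It follows that $\|\Delta z\|\ll sA$ and $\|\Delta(V^\top b_i^{[l]})\|=o(\kappa s/A)$. With (4.2), both gradients change by $o(\kappa s)$.

In case 4, both gradients have norm $\lesssim\kappa(\|U\|+\|V\|)$. Gronwall's inequality and (4.1) give
$$\|U\|+\|V\|\lesssim(\alpha_{l,1}+\alpha_{l,2})\exp(CM)\ll s .$$
So these gradients remain $\ll\kappa s$. ∎

**Remark 2.** The hypothesis $\gamma<1$ was used only to obtain $\rho\ll\sqrt m$. If one trains the centered model $f_\theta-f_{\theta(0)}$, the proof works with $\rho=1$ and $\eta=1/\kappa$. It then gives laziness at every $\gamma>0$ for $k=1$, and for $k=2$ whenever $w_{\rm in}\ne w_{\rm out}$. The thresholds for $k\le2$ thus arise because the network has to cancel its own initial output.

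### 4.3 One-Layer Branches at Large Scale

The condition $\gamma<1$ in (4.3) cannot be relaxed.

**Proposition 3.** *Let $k=1$, $w_{\rm in}\ge1$, $w_{\rm out}\ge0$, and $w_{l,1}<\frac12-w_{\rm in}$ for all $l$. Then the scheme is not lazy. If $n\ge2$ and $\langle x_1,x_2\rangle\ge0$, the kernel moves.*

*Proof.* Here $\kappa=\alpha_{\rm in}\alpha_{\rm out}$, $s=1$ and $\rho=\kappa/\sqrt m$. If either conclusion failed, we would have $\sup_t\|J(t)\|_F\lesssim\kappa$ with probability tending to one. We may therefore assume this bound. Define
$$h_i=\frac{x_i^{[0]}(0)}{\alpha_{\rm in}},\qquad K_{ij}=\langle h_i,h_j\rangle,\qquad \xi=\frac{\sqrt m\,a(0)}{\alpha_{\rm out}},\qquad \tau=\frac{\kappa^2\alpha_{\rm in}}{nm}\,t .$$
The vector $\xi$ is standard Gaussian, and $K$ has order one. By Proposition 1(4), the event that $|(K\hat e_0)_i-i|\le0.01$ for all $i$ has probability bounded away from zero. We work on this event, with $\tau\le1$.

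The bound on $J$ gives $\hat e=\hat e_0+O(\tau)$ and $\|\Delta\theta\|\lesssim\tau\sqrt m/\alpha_{\rm in}$. Consequently
$$\|W^{l,1}\|\lesssim(\tau+o(1))\frac{\sqrt m}{\alpha_{\rm in}},\qquad x_i^{[l]}=\alpha_{\rm in}(h_i+o(1)),\qquad b_i^{[l]}=a(0)+o(\alpha_{\rm out}).$$
Fix $l$ and write $z_i=z_i^{l,1}$. Then $\|z_i\|\lesssim(\tau+o(1))\sqrt m$, and
$$\kappa^{-1}\nabla_{W^{l,1}}f(x_i)=m^{-1/2}(\sigma'(z_i)\odot\xi)h_i^\top+o(1).\tag{4.4}$$
Integrating the flow yields
$$z_i(\tau)=-\int_0^\tau\sum_jK_{ij}\hat e_j\,\sigma'(z_j)\odot\xi\,d\tau'+o(\sqrt m).$$
Since $|\sigma'(z)-1|\lesssim|z|$, the Cauchy–Schwarz inequality gives
$$\frac1m\sum_{r=1}^m\big|z_{i,r}(\tau)+\tau(K\hat e_0)_i\xi_r\big|\le C\tau^2+o(1).$$

A positive fraction of the indices satisfy $-\xi_r\in[1,1.1]$. Fix a small $\tau>0$. By Markov's inequality, at least half of these indices have $z_{1,r}\in[0.9\tau,1.2\tau]$ and, if $n\ge2$, also $z_{2,r}\in[1.9\tau,2.3\tau]$. The function $\sigma'$ is analytic and nonconstant, so it is strictly monotone on $[0,3\tau]$ when $\tau$ is small. Hence, with constants depending on $\tau$,
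$$\|(\sigma'(z_1)-1)\odot\xi\|^2\gtrsim m,\qquad \|(\sigma'(z_1)-\sigma'(z_2))\odot\xi\|^2\gtrsim m\quad(n\ge2).\tag{4.5}$$
At time zero both quantities are $o(m)$, because $\|z_i(0)\|\ll\sqrt m$ and $\max_r|\xi_r|\le\log m$. The first bound and (4.4) rule out laziness.

Suppose now that $\langle x_1,x_2\rangle\ge0$. With $\zeta\sim\mathcal N(0,I_d)$,
$$K_{12}\to\tfrac14(\sigma_++\sigma_-)^2\langle x_1,x_2\rangle+\tfrac14(\sigma_+-\sigma_-)^2\,\mathbb E|\zeta^\top x_1||\zeta^\top x_2|>0 .$$
The input layer contributes $o(\kappa^2)$ to $G$, and the output layer contributes $\alpha_{\rm in}^2K+o(\kappa^2)$. By (4.4),
$$\frac1{\kappa^2}\Big(\frac{G_{11}}{K_{11}}+\frac{G_{22}}{K_{22}}-\frac{2G_{12}}{K_{12}}\Big)=\frac1m\sum_l\big\|(\sigma'(z_1^{l,1})-\sigma'(z_2^{l,1}))\odot\xi\big\|^2+o(1).$$
The second bound in (4.5) shows that the kernel moves. ∎

### 4.4 Reduced Dynamics of Small Branches

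Let $k\ge2$, and write $U_l=W^{l,k-1}$ and $V_l=W^{l,k}$. Let $\alpha_{\rm br}=m^{w_{\rm br}}$ be the largest scale among all the $U_l$ and $V_l$. Put
$$q=\alpha_{1,1}\cdots\alpha_{1,k-2}\quad(q=1\text{ if }k=2),\qquad p=\sqrt{\eta/q}.$$
When $U_1$ and $V_1$ reach size $p$, the first branch can change the output by order $\rho$.

**Definition 2.** A scheme is *condensing* if the following hold.

- **(C1)** $\alpha_{\rm br}\ll p$.
- **(C2)** $\eta q\min(\alpha_{\rm in},\alpha_{\rm out})^2\gg1$.
- **(C3)** $\eta^3q\,\alpha_{\rm in}^2\ll1$.
- **(C4)** If $k\ge3$, then $\alpha_{l,j}\gg1$ for all $l$ and all $j\le k-2$, and $\alpha_{l,j}\ll\alpha_{1,j}$ for all $l\ge2$ and all $j$.

Condition (C1) places the branches near the saddle, and (C2) lets them outrun the two outer layers. Condition (C3) will keep their last activation in its linear range, and (C4) singles out one branch when $k\ge3$. The condensing schemes form an open set of exponents. For $k=2$, condition (C2) forces $\gamma>\frac12$, and this set is
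$$\tfrac14<w_{\rm in}<\tfrac34,\qquad w_{\rm out}>\tfrac14,\qquad w_{\rm br}<-\tfrac14.\tag{4.6}$$

Call all blocks *active* if $k=2$, and only the first if $k\ge3$. Stack the active matrices $U_l/p$ vertically into $\hat U$, and the active $V_l/p$ horizontally into $\hat V$. Let $\Phi\in\mathbb R^{m\times n}$ have columns $\Phi_i=u_i^{1,k-1}(0)/(\alpha_{\rm in}q)$. Define
$$K=\Phi^\top\Phi,\quad Q=\Phi K^{-1/2},\quad \bar a=\frac{a(0)}{\|a(0)\|},\quad Z=\hat UQ,\quad v=\hat V^\top\bar a,\quad g=K^{1/2}\hat e .$$
The matrix $K$ has order one by Proposition 1, and $Q$ has orthonormal columns.

From now on a dot denotes differentiation in $\tau=\kappa q\rho\,t/n$. With $\hat G=G/(\kappa q\rho)$ we have $\dot{\hat e}=-\hat G\hat e$. Finally, set
$$\epsilon=\frac{\alpha_{\rm br}}p,\qquad S(\tau)=\int_0^\tau\|g\|\,d\tau',\qquad N(\tau)=\epsilon\exp S(\tau).$$

**Proposition 4.** *Assume (C1)–(C4), allowing equality in (C1) and (C2). As long as $N\le\log m$,*
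$$\|\hat U\|+\|\hat V\|\lesssim N,\tag{4.7}$$
$$\dot{\hat U}=-v(Qg)^\top+E_1,\qquad \dot{\hat V}=-\bar a(Zg)^\top+E_2,\qquad \|E_1\|_F+\|E_2\|_F\ll N\|g\|,\tag{4.8}$$
$$\hat G=\|v\|^2K+K^{1/2}Z^\top ZK^{1/2}+\hat G_{\rm o}+O(m^{-c}).\tag{4.9}$$
*Here $\hat G_{\rm o}$ is the contribution of the input and output layers. It satisfies $\|\hat G_{\rm o}\|\lesssim1$ and $\Delta\hat G_{\rm o}=o(1)$. For a condensing scheme, moreover, $\|\hat G_{\rm o}\|\ll1$ and*
$$\hat e=\hat e_0+K^{1/2}Z^\top v+O(m^{-c}).\tag{4.10}$$

The proof is in Appendix B.1. Its main task is to keep every neuron in the linear range of $\sigma$ while the branch grows by a power of $m$.

### 4.5 Statement of the Theorems

**Theorem 1 (Sharp thresholds).** *Let $\gamma_k^*=\max\{0,(3-k)/2\}$.*

1. *Every scheme with $0<\gamma<\gamma_k^*$ is lazy, except for the schemes with $k=2$ and $w_{\rm in}=w_{\rm out}=-w_{\rm br}=\gamma/2$.*
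2. *For every $\gamma_0>\gamma_k^*$, there are an open set of non-lazy schemes and an open set of lazy schemes, each containing a scheme with $\gamma=\gamma_0$.*

**Theorem 2 (Phase diagram for two-layer branches).** *Let $k=2$ and $0<\gamma<1$, and put $w_c=\frac12\min(\gamma,\frac12)$. A scheme is lazy if and only if it belongs to neither of the following sets:*

- *the condensed set, where $\min(w_{\rm in},w_{\rm out})>\frac14$ and $w_{\rm br}<-\frac14$;*
- *the critical set, where $\min(w_{\rm in},w_{\rm out})\ge w_c$ and $w_{\rm br}=-w_c$.*

*On both sets the kernel moves.*

**Theorem 3 (The condensed phase).** *Let $k\ge2$ and take a condensing scheme. With probability tending to one, gradient flow converges to a point of zero loss. Put*
$$\mu=\sqrt{\hat e_0^\top K^{-1}\hat e_0},\qquad T=\frac{n\log(p/\alpha_{\rm br})}{\kappa q\sqrt{e(0)^\top Ke(0)}} .$$
*The following hold in probability.*

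1. *For each fixed $\varsigma\in(0,1)$,*
$$\frac{R((1-\varsigma)T)}{R(0)}\to1,\qquad \frac{R((1+\varsigma)T)}{R(0)}\to0,\qquad T\|G(0)\|\to0 .$$
2. *The kernel starts at $\|\hat G(0)\|\ll1$ and ends at*
$$\hat G(\infty)=\mu K+\mu^{-1}\hat e_0\hat e_0^\top+o(1).$$
3. *There is a unit vector $\bar v$ such that, in Frobenius norm,*
$$\Delta\hat U(\infty)=-\mu^{-1/2}\,\bar v\,(\Phi K^{-1}\hat e_0)^\top+o(1),\qquad \Delta\hat V(\infty)=\mu^{1/2}\,\bar a\,\bar v^\top+o(1).$$

**Remark 3.** At time $2T$ the network has removed almost all of its loss, while its linearization has removed almost none. If also $\alpha_{\rm br}\sqrt m\ll p$, then $\|\hat U(0)\|_F+\|\hat V(0)\|_F\ll1$. In that case $\hat U$ and $\hat V$ themselves become asymptotically rank one, and the relative displacement used in [13] diverges for them.

## 5 Conclusions

In a ResNet, the output scale guarantees lazy training only in a bounded window. The window shrinks with the depth of a branch and is empty from depth three on. For branches of depth at least two, condensation, which is usually associated with small output scales, occurs at arbitrarily large ones.

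We have determined the window for every $k$, and the full phase diagram for $k\le2$ and $0<\gamma<1$. Outside that range we exhibit open lazy and non-lazy regions, but do not classify every scheme. Linearly dependent inputs and discrete step sizes are also not treated.

## Appendix A. Estimates at Initialization

### A.1 Proof of Proposition 1

**Part 1.** An $m_1\times m_2$ standard Gaussian matrix has norm at most $\sqrt{m_1}+\sqrt{m_2}+t$ with probability at least $1-2\exp(-t^2/2)$ [17, Corollary 5.35]. Take $t=\sqrt m$.

**Part 2.** We first prove a covariance bound that is uniform in $\varepsilon>0$. If $z\sim\mathcal N(0,\varepsilon^2\Sigma)$ in $\mathbb R^n$ and $c_1I\preceq\Sigma\preceq C_1I$, then
$$\operatorname{Cov}\sigma(z)\succeq c\,\varepsilon^2I.\tag{A.1}$$
Write $z=\varepsilon(z'+\sqrt{c_1}\,\xi)$, with $\xi$ standard Gaussian and independent of $z'$. Given $z'$, the coordinates of $z$ are independent. The covariance therefore dominates a diagonal matrix with entries $\varepsilon^2F(\varepsilon,t_i)$, where $t_i\in[0,\sqrt{C_1}]$ and
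$$F(\varepsilon,t)=\mathbb E\operatorname{Var}\big(\sigma_\varepsilon(t\zeta'+\sqrt{c_1}\,\zeta)\,\big|\,\zeta'\big)$$
for independent standard normals $\zeta,\zeta'$. The functions $\sigma_\varepsilon$, $\varepsilon\in[0,\infty]$, are nonconstant, uniformly Lipschitz and pointwise continuous in $\varepsilon$. Hence $F$ is continuous and positive on the compact set $[0,\infty]\times[0,\sqrt{C_1}]$, which proves (A.1).

Now suppose that $u_1,\dots,u_n$ have a Gram matrix of order $I_\nu^2$ and that $\|h_i\|\lesssim\alpha_\nu I_\nu$. Suppose also that $W^\nu$ is independent of these vectors. Let $\varphi$ be $\sigma$ or the identity, and put $\varepsilon=\alpha_\nu I_\nu/\sqrt m$.

The rows of $W^\nu$ are independent. By (A.1), the Gram matrix of the vectors $h_i+\varphi(W^\nu u_i)$ has conditional mean of order $m\varepsilon^2$. Its entries have conditional variance $\lesssim m\varepsilon^4$. By Chebyshev's inequality it has order $\alpha_\nu^2I_\nu^2$.

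Starting from Assumption 2, apply this with $h_i=0$ at the input layer and inside the branches. Apply it with $h_i=x_i^{[l-1]}$ at the end of a block with $\pi_l\ge1$. If $\pi_l<1$, the branch changes $x_i^{[l-1]}$ by $\ll A_{l-1}$, which preserves the order of the Gram matrix.

**Part 3.** The upper bound on $\|\delta_i^\nu\|$ follows from Part 1, and $\delta_i^{\rm out}=1$. For the other lower bounds, fix $i$. For each branch matrix put
$$\widetilde W^\nu=W^\nu(I-P_\nu)+W'^\nu P_\nu,$$
where $P_\nu$ is the orthogonal projection onto the span of $u_i^\nu$, and $W'^\nu$ is an independent copy of $W^\nu$. Given all earlier layers and their copies, $\widetilde W^\nu$ has the original Gaussian law and is independent of $z_i^\nu$. So the matrices $\widetilde W^\nu$ are mutually independent, and independent of $a$ and of all hidden forward vectors of $x_i$.

Write $\delta_i^\nu=H^\top a$ with $H=\partial x_i^{[L]}/\partial z_i^\nu$. Form $\widetilde H$ by replacing each weight matrix in $H$ by its tilde version, keeping the matrices $\operatorname{diag}\sigma'(z)$. The difference $H-\widetilde H$ has rank at most $kL$, has norm $\lesssim B_\nu/\alpha_{\rm out}$, and is independent of $a$. Hence $\|(H-\widetilde H)^\top a\|=o(B_\nu)$.

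Let $\mathcal D$ consist of the identity and the finitely many matrices $\operatorname{diag}\sigma'(z_i^{\nu'})$. Compactness gives $\inf_{\varepsilon>0}\mathbb E\,\sigma'(\varepsilon\zeta)^2>0$, so each $\Gamma\in\mathcal D$ has $\|\Gamma\|_F^2\asymp m$. Call a vector $h$ *spread at scale $B$* if $\|\Gamma h\|\asymp B$ for all $\Gamma\in\mathcal D$.

If $\|h\|\lesssim B$, $B'\asymp B$, and $\xi$ is an independent standard Gaussian vector, then Chebyshev's inequality gives
$$\big\|\Gamma(h+B'\xi/\sqrt m)\big\|^2=\|\Gamma h\|^2+B'^2\|\Gamma\|_F^2/m+o(B^2).$$
So $h+B'\xi/\sqrt m$ is spread at scale $B$.

Compute $\widetilde H^\top a$ backwards from the output. The last observation applies to $a$, to each product with a new matrix $\widetilde W^\top$, and to the sum at a skip connection with $\pi_l\ge1$. A block with $\pi_l<1$ adds a negligible vector. Hence $\|\widetilde H^\top a\|\asymp B_\nu$, as required.

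Finally,
$$G=\sum_\nu\big(\langle\delta_i^\nu,\delta_j^\nu\rangle\big)_{ij}\odot\big(\langle u_i^\nu,u_j^\nu\rangle\big)_{ij}.$$
For positive semidefinite $X,Y$, the Schur product theorem gives $X\odot Y\succeq\lambda_{\min}(Y)\operatorname{diag}(X_{ii})$. The $\nu$-th summand therefore has order $B_\nu^2I_\nu^2=\kappa^2s_\nu^2$.

**Part 4.** The conditional law follows from Part 2 with $\nu={\rm out}$. If $\gamma\ge\frac12$, the mean is bounded and the covariance has order one. If $\gamma<\frac12$, then $\hat e_0\to-y\ne0$. ∎

### A.2 Proof of Lemma 1

Write $z^0=z_i^\nu(0)$ and $\omega=\omega_i^\nu(0)$. Given the hidden layers, $\omega$ is a linear image of $a$. Its coordinates are thus centered Gaussians of variance $\lesssim B_\nu^2/m$, and $mB_\nu^{-4}\sum_r\omega_r^4$ is bounded in probability. By Cauchy–Schwarz it suffices to show that, uniformly in $z$,
$$\frac1m\sum_r|\sigma'(z_r)-\sigma'(z_r^0)|^4=o(1).$$

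Put $\Lambda=\max(1,\alpha_\nu I_\nu/\sqrt m)$. All but $m^{1-c}$ indices satisfy $|z_r-z_r^0|\le m^{-c/2}\Lambda$. If $\Lambda=1$, the claim follows from the boundedness of $\sigma'$ and $\sigma''$.

Otherwise $\Lambda$ is a positive power of $m$, and the $z_r^0$ are conditionally Gaussian with standard deviation $\asymp\Lambda$. All but $o(m)$ of them satisfy $|z_r^0|\ge\Lambda/\log m$. Outside the two exceptional sets, $z_r$ and $z_r^0$ have the same sign and modulus at least $\Lambda/(2\log m)\to\infty$. The claim follows because $\sigma'$ has limits at $\pm\infty$. ∎

## Appendix B. Detailed Proofs of the Main Results

### B.1 Proof of Proposition 4

Since $\pi_l\le q\alpha_{\rm br}^2\le\eta$, we have $\kappa=\alpha_{\rm in}\alpha_{\rm out}$. Put
$$\hat U_l=\frac{U_l}p,\quad \hat V_l=\frac{V_l}p,\quad \phi_{l,i}=\frac{u_i^{l,k-1}}{\alpha_{\rm in}q},\quad \hat b_{l,i}=\frac{b_i^{[l]}}{\alpha_{\rm out}},\quad \Lambda=\alpha_{\rm in}qp .$$
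The exact equations are
$$\dot{\hat U}_l=-\sum_i\hat e_i\big(\sigma'(\Lambda\hat U_l\phi_{l,i})\odot\hat V_l^\top\hat b_{l,i}\big)\phi_{l,i}^\top,\qquad \dot{\hat V}_l=-\sum_i\hat e_i\,\hat b_{l,i}\,\sigma_\Lambda(\hat U_l\phi_{l,i})^\top.\tag{B.1}$$
Condition (C3) says that $\Lambda\eta\ll1$. Choose $c_0>0$ with $\Lambda\eta m^{c_0}\ll1$.

We use a continuity argument with three hypotheses.

- **(H1)** $\|\hat U_l\|+\|\hat V_l\|\le\log^2m$ for all $l$.
- **(H2)** $\|\Delta W^\nu\|\le\alpha_\nu$ for every other layer.
- **(H3)** Every coordinate of $\hat U_l\phi_{l,i}$, for active $l$, has modulus at most $m^{c_0}\eta$.

The first two hold strictly at time zero, and Step 2 shows that the third does too. We prove strict improvements of all three while $N\le\log m$. During this period $S\lesssim\log m$, and hence
$$\int\|e\|\,dt\lesssim\frac{\log m}{\kappa q}.$$

**Step 1: the other layers.** By (H1) and (H2), each branch has Lipschitz constant $\widetilde O(qp^2)=\widetilde O(\eta)$. For $\nu\in\{{\rm in},{\rm out}\}$ we therefore have $\|\nabla_{W^\nu}f\|_F\lesssim\kappa/\alpha_\nu$, and by (C2),
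$$\frac{\|\Delta W^\nu\|}{\alpha_\nu}\lesssim\frac{\log m}{q\alpha_\nu^2}\le\eta\log m.\tag{B.2}$$
For $\nu=(l,j)$ with $j\le k-2$, the gradient is $\widetilde O(\kappa\eta/\alpha_\nu)$. Thus $\|\Delta W^\nu\|/\alpha_\nu=\widetilde O(\eta/(q\alpha_\nu^2))\ll\eta$ by (C4). This improves (H2).

Since $\|a(0)\|/\alpha_{\rm out}=1+\widetilde O(m^{-1/2})$ and $m^{-1/2}\le\eta$, it follows that
$$\hat b_{l,i}=\bar a+\widetilde O(\eta),\qquad \phi_{l,i}=\Phi_i+\widetilde O(\eta)\quad(l\text{ active}).\tag{B.3}$$
For inactive $l$, condition (C4) gives $\|\phi_{l,i}\|\ll1$. Then (B.1) and Gronwall's inequality give $\|\hat U_l\|+\|\hat V_l\|\lesssim\epsilon\exp(m^{-c}S)\lesssim\epsilon$.

**Step 2: single neurons.** Let $n_r$ be the Euclidean norm of the pair formed by row $r$ of $\hat U$ and column $r$ of $\hat V$. Let $d_r$ be the norm of the pair formed by row $r$ of $Z$ and the entry $v_r$.

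By (H3), each active coordinate $u$ of $\hat U_l\phi_{l,i}$ satisfies
$$\sigma'(\Lambda u)=1+O(m^{-c}),\qquad \sigma_\Lambda(u)=u\,(1+O(m^{-c})).\tag{B.4}$$
Insert (B.3) and (B.4) into (B.1), and use $\Phi\hat e=Qg$. Row $r$ of $\hat U$ then has derivative $-v_r(Qg)^\top$, and column $r$ of $\hat V$ has derivative $-(Zg)_r\bar a$. The total error is at most $\|g\|(m^{-c}d_r+\eta'n_r)$, where $\eta'=\eta\log^Cm$ for a sufficiently large $C$. Consequently, almost everywhere,
$$\max(|\dot d_r|,|\dot n_r|)\le\|g\|\big((1+m^{-c})d_r+\eta'n_r\big).$$
The combination $\Psi_r=d_r+2\eta'n_r$ therefore satisfies $\dot\Psi_r\le(1+m^{-c})\|g\|\Psi_r$, with a smaller $c$. Since $S\lesssim\log m$, we get $\Psi_r\le2\Psi_r(0)\exp S$.

The pair $(Q,\bar a)$ is independent of all $U_l(0)$ and $V_l(0)$. So the entries of $Z(0)$ and $v(0)$ are independent centered Gaussians of variance at most $\epsilon^2/m$. This gives $\max_rd_r(0)=\widetilde O(\epsilon/\sqrt m)$. Also $n_r(0)\lesssim\epsilon$. Hence
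$$\max_r\Psi_r=\widetilde O(\eta N)=\widetilde O(\eta).$$
By (B.3), the coordinate of $\hat U_l\phi_{l,i}$ that belongs to neuron $r$ is $O(\Psi_r)$. This establishes (H3) at time zero and improves it afterwards.

**Step 3: whole matrices.** Apply (B.3) and (B.4) to each of the finitely many rank-one terms in (B.1). This gives the equations in (4.8), with errors $\ll\|g\|(\|\hat U\|+\|\hat V\|)$ in Frobenius norm.

Since $\|v\|\le\|\hat V\|$ and $\|Z\|\le\|\hat U\|$, the sum $\|\hat U\|+\|\hat V\|$ has logarithmic derivative at most $(1+m^{-c})\|g\|$. This proves (4.7), hence (4.8), and improves (H1). The continuity argument is complete.

**Step 4: kernel and output.** The coefficients of $-\hat e_i$ in (B.1) are the gradients with respect to $U_l$ and $V_l$, divided by $\kappa qp=\sqrt{\kappa q\rho}$. By (B.3) and (B.4), the active blocks contribute
$$\|v\|^2K+K^{1/2}Z^\top ZK^{1/2}+O(m^{-c})$$
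to $\hat G$. By Step 1, the remaining branch layers contribute $O(m^{-c})$, and
$$\|\hat G_{\rm o}\|\lesssim\frac1{\eta q\min(\alpha_{\rm in},\alpha_{\rm out})^2}.$$
Step 1, (4.2) and Lemma 1 show that the gradient of each outer layer changes by $o(\kappa/\alpha_\nu)$. This proves (4.9) and the assertions about $\hat G_{\rm o}$.

Lastly,
$$f(x_i)=a^\top x_i^{[0]}+\sum_la^\top V_l\sigma(U_lu_i^{l,k-1}).$$
The sum equals $\rho\big((K^{1/2}Z^\top v)_i+O(m^{-c})\big)$. For a condensing scheme, (B.2) and the strict form of (C2) show that the first term changes by $\ll\kappa\eta=\rho$. Also $\|Z(0)^\top v(0)\|\lesssim\epsilon^2\ll1$. This proves (4.10). ∎

### B.2 Proof of Theorem 3

Write $g_0=g(0)$. By Proposition 1(4), it suffices to work on the event $M^{-1}\le\|g_0\|\le M$ for an arbitrary fixed $M$. Constants may depend on $M$. The loss is nonincreasing, so $\|g\|\lesssim1$ at all times.

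While $N\le\log m$, equation (4.8) gives
$$\dot Z=-vg^\top+O(m^{-c}N\|g\|),\qquad \dot v=-Zg+O(m^{-c}N\|g\|).\tag{B.5}$$
The main terms cancel in the derivative of $ZZ^\top-vv^\top$. Since $\epsilon\ll1$ and $S\lesssim\log m$,
$$ZZ^\top=vv^\top+O(m^{-c}),\qquad \|Z\|=\|v\|+O(m^{-c}).\tag{B.6}$$

**Step 1: escape from the saddle.** Let $N_0>0$ be a small constant. By (4.7) and (4.10),
$$\|g-g_0\|\lesssim N^2+m^{-c}.\tag{B.7}$$
Thus $\|g\|\ge\|g_0\|/2$ while $N\le N_0$, and we may use $S$ as the time variable. We have $dN/dS=N$ and $d\tau/dS=\|g_0\|^{-1}(1+O(N^2+m^{-c}))$. Integration gives $\tau=S/\|g_0\|+O(1)$ on this interval. So $N$ reaches $N_0$ at time
$$\tau_1=\frac{\log(1/\epsilon)}{\|g_0\|}+O(1).$$

Put $\psi=v-Zg_0/\|g_0\|$. By (B.5) and (B.7),
$$\frac{d}{dS}\Big(\frac\psi N\Big)=O(N^2+m^{-c}),\qquad\text{so}\qquad \frac\psi N=\frac{\psi(0)}\epsilon+O(N^2)+o(1).$$
The scale $\alpha_{\rm br}$ is attained in an active block. The $m$ coordinates of $\psi(0)$ in that block are independent centered Gaussians of variance at least $\epsilon^2/m$, so $\|\psi(0)\|\ge\epsilon/2$. For small $N_0$ it follows that $\|\psi\|\ge N/4$ up to time $\tau_1$. By (B.6), $\|v\|\ge N/8-o(1)$ there.

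**Step 2: convergence.** The passage of $N$ from $N_0/2$ to $N_0$ takes a time $\gtrsim1$. During this passage, (4.9) gives $\hat G\succeq cN_0^2I$. Hence $\|\hat e(\tau_1)\|\le(1-c_1)\|\hat e_0\|$ for a constant $c_1>0$.

The same inequality holds at all later times, because the loss is nonincreasing. While $N\le\log m$, equation (4.10) then forces $\|Z^\top v\|\gtrsim1$. By (B.6) we get $\|v\|\gtrsim1$, and by (4.9) we get $\hat G\succeq c_2I$. Therefore
$$\|\hat e(\tau)\|\lesssim\exp(-c_2(\tau-\tau_1)),\qquad S(\tau)\le S(\tau_1)+O(1).$$
So $N\lesssim1$. It never reaches $\log m$, and all the estimates hold for all time. The gradients stay bounded and $\|e\|$ is integrable, so $\theta$ converges to a point of zero loss.

The time $T$ corresponds to $\tau=\log(1/\epsilon)/\|g_0\|\asymp\log m$. At time $(1-\varsigma)T$ we have $N\lesssim\epsilon^\varsigma\ll1$, so (B.7) gives the first limit in assertion 1. The exponential decay gives the second. Equation (4.9) at time zero gives $\|\hat G(0)\|\ll1$, and with it the third.

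**Step 3: the limit.** At $\tau=\infty$, equation (4.10) gives $Z^\top v=-K^{-1/2}\hat e_0+o(1)$. By (B.6),
$$\|v\|^4=\|Z^\top v\|^2+o(1)=\mu^2+o(1).$$
Put $\bar v=v/\|v\|$. Equation (B.6) also gives $(I-\bar v\bar v^\top)Z=o(1)$. Hence
$$v=\mu^{1/2}\bar v+o(1),\qquad Z=-\mu^{-1/2}\,\bar v\,(K^{-1/2}\hat e_0)^\top+o(1).$$
Substituting into (4.9) proves assertion 2.

By (4.8), the matrices $\hat U(I-QQ^\top)$ and $(I-\bar a\bar a^\top)\hat V$ change by $o(1)$ in Frobenius norm. Since $Z(0)$ and $v(0)$ are $o(1)$, we obtain $\Delta\hat U=ZQ^\top+o(1)$ and $\Delta\hat V=\bar av^\top+o(1)$. This is assertion 3. ∎

### B.3 Proof of Theorem 2

**Schemes outside the two sets.** If $s^2\gg\eta$, Proposition 2(3) gives laziness. Suppose that $s^2\le\eta$, so that $\alpha_{\rm in},\alpha_{\rm out}\ge\eta^{-1/2}$.

A block with $\pi_l\ge1$ would have both its scales at least $\eta^{-1/2}$. That would give $\kappa\ge\eta^{-2}=\min(\kappa^2,m)$, which is impossible for $0<\gamma<1$. Hence all $\pi_l<1$, and
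$$s=\max(1/\alpha_{\rm in},\,1/\alpha_{\rm out},\,\alpha_{\rm br}).$$
Three cases remain.

- If $s^2\ll\eta$, then $\kappa\gg1/\eta$. Thus $\eta=m^{-1/2}$, and the scheme is in the condensed set.
- If $s^2=\eta$ and $\alpha_{\rm br}=s$, the scheme is in the critical set.
- If $s^2=\eta$ and $\alpha_{\rm br}\ll s$, the scheme is lazy by Proposition 2(4).

**The condensed set.** Here $w_{\rm in}=\gamma-w_{\rm out}<\frac34$, so (4.6) holds. The kernel moves by Theorem 3(2).

**The critical set.** Here $\epsilon=1$ and $s^2=\eta$, so $\hat G(0)$ has order one. Conditions (C1) and (C2) hold with equality allowed. Condition (C3) holds because $\alpha_{\rm in}\le\kappa\sqrt\eta$ and $\eta^2\kappa\ll1$.

Work on the event $M^{-1}\le\|g_0\|\le M$ for a large fixed $M$, and take $\tau\le1$. Then $N\lesssim1$, so Proposition 4 and (B.5) apply. The quantities $Z$, $v$ and $g$ have bounded derivatives.

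Let $n_0\ge1$ be the number of branch matrices with scale exactly $\alpha_{\rm br}$. By the law of large numbers, at time zero,
$$Z^\top v=o(1),\qquad \|v\|^2I+Z^\top Z=n_0I+o(1).$$
By (B.5), the derivative of $Z^\top v$ is $-(\|v\|^2I+Z^\top Z)g+o(1)$. Hence $Z^\top v=-n_0\tau g_0+O(\tau^2)+o(1)$.

Both $\|v\|^2$ and $\|Z\|_F^2$ have derivative $-2g^\top Z^\top v+o(1)$. Equation (4.9) now gives
$$\operatorname{tr}(K^{-1}\Delta\hat G)=n\,\Delta\big(\|v\|^2\big)+\Delta\big(\|Z\|_F^2\big)+o(1)=(n+1)n_0\|g_0\|^2\tau^2+O(\tau^3)+o(1).$$
For a small fixed $\tau$ this is bounded below by a positive constant, so the kernel moves. ∎

### B.4 Proof of Theorem 1

Assertion 1 is Proposition 2(2) when $k=1$, and it is vacuous when $k\ge3$. When $k=2$ and $\gamma\le\frac12$, the condensed set is empty and the critical set is $w_{\rm in}=w_{\rm out}=-w_{\rm br}=\gamma/2$. So Theorem 2 gives the claim, including at the endpoint $\gamma=\frac12$.

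For assertion 2, the schemes without weak blocks form an open set, and they are lazy by Proposition 2(1). This set contains the scheme with all $w_{l,j}=0$ and $w_{\rm in}=w_{\rm out}=\gamma_0/2$. The non-lazy open sets are as follows.

- For $k=1$, take $w_{\rm in}>1$, $w_{\rm out}>0$ and $w_{l,1}<\frac12-w_{\rm in}$. This set attains every $\gamma_0>1$, and Proposition 3 applies.
- For $k=2$, take the set (4.6). It attains every $\gamma_0>\frac12$, and Theorem 3 applies.
- For $k\ge3$, take the set of condensing schemes, to which Theorem 3 applies. To attain a given $\gamma_0>0$, put $\alpha_{\rm in}=1$, $\alpha_{\rm out}=m^{\gamma_0}$ and $\eta=m^{-\min(\gamma_0,1/2)}$. For $j\le k-2$, choose $\alpha_{1,j}=\eta^{-2/(k-2)}$, and $\alpha_{l,j}=\eta^{-1/(k-2)}$ for $l\ge2$. Give $U_1,V_1$ the scale $\eta^2$ and all other $U_l,V_l$ the scale $\eta^3$. Then $\kappa=m^{\gamma_0}$, $q=\eta^{-2}$ and $p=\eta^{3/2}$, so (C1)–(C4) hold. ∎
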